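# The Approximability of Laplacian Matrix Sampling for Decentralized Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well a polynomial-time algorithm can design the random mixing matrices of decentralized stochastic gradient descent, when the goal is to minimize the total cost until convergence. Chiu, Zhang, He, Wang, and Swami introduced this problem. Their guarantee holds with probability 1/2, for identical link costs, and only if the optimal design activates $\Omega(m\log m)$ links per iteration on $m$ nodes. We remove all three restrictions and determine the order of the best approximation ratio. For identical link costs, a deterministic algorithm achieves a constant ratio on every topology, and a ratio tending to one as the optimal number of active links per node grows. For link costs that vary by a factor $\kappa$, it achieves ratio $O(\log(2\min\{m,\kappa\}))$. Conversely, for an absolute constant $\beta>0$, it is NP-hard to achieve ratio $1+\beta\log(2\kappa)$ for any fixed $\kappa\ge1$, or ratio $\beta\log m$ in general.**

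***Index Terms*—Decentralized learning, D-PSGD, Laplacian matrix sampling, approximation algorithms, hardness of approximation.**

## I. Introduction

In decentralized learning, nodes alternate between local gradient steps and weighted averaging with their neighbors [2]. The averaging weights determine both the cost of an iteration and the number of iterations needed. Chiu et al. [1] optimize this tradeoff through Laplacian matrix sampling (LMS), in which each iteration draws a weighted subgraph from a designed distribution.

Their main result [1, Theorem IV.5] compares LMS with the optimal distribution by way of a single spectral sparsifier. It therefore needs a large budget, and it does not cover the unequal link costs in their energy and bandwidth models. We give a guarantee for all budgets and all link costs, and prove that its order cannot be improved unless P = NP.

### A. Related Work

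**Mixing matrix design.** Xiao and Boyd [3] optimized a fixed mixing matrix by semi-definite programming (SDP). Kar and Moura [4] used an SDP to choose independent link probabilities under a cost budget, and evaluated it numerically. Jakovetić et al. [5] optimized weights for given link statistics, and MATCHA [6] samples matchings. Our algorithm combines ingredients from these works: the SDP of [3], a linear cost constraint as in [4], and a second-moment computation as in [5], [6]. What is new is the comparison with all designs, including correlated ones.

**Guarantees and hardness.** The follow-up works [7], [8] consider per-node budgets and bound the convergence parameter of particular constructions. The hardness result in [7] concerns a single degree-constrained matrix and does not apply to distributions. Ren et al. [9] proposed an active-set heuristic for a related time-sharing problem. To our knowledge, neither an approximation ratio valid on all instances nor an inapproximability result was known for the problem of [1].

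**Proof techniques.** We use the embedding dual of algebraic connectivity [10], Gaussian kernels [11], and the small sample spaces of Koller and Megiddo [12]. Our main reduction borrows expander replacement [13] and the idea of encoding label cover as sparse solutions of linear equations [14].

### B. Summary of Contributions

1) For identical link costs, we strengthen the bound of [1, Theorem IV.5], make it deterministic, and drop its budget assumptions. We also obtain a constant ratio for arbitrary broadcast costs.

2) For arbitrary link costs, we prove a ratio of $O(\log(2\min\{m,\kappa\}))$.

3) We prove NP-hardness of matching order in both $\kappa$ and $m$. In particular, there is no polynomial-time approximation scheme even for identical costs, unless P = NP.

**Roadmap.** Sections II and III set up the problem. Section IV gives the algorithm and its guarantees, Section V gives the hardness results, and Section VI concludes. **Proofs are in the Appendix.**

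## II. Background and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\lambda_i$ for the $i$-th smallest eigenvalue. Let $J:=\frac1m\mathbf 1\mathbf 1^\top$. The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants. Logarithms are to base 2.

### B. Decentralized Learning

The base topology is a connected graph $G=(V,E)$ with $m\ge2$ nodes. Let $L_e$ be the Laplacian of the single link $e$. For link weights $\alpha\in\mathbb R^E_{\ge0}$, put $L(\alpha):=\sum_e\alpha_eL_e$ and $d_i(\alpha):=\sum_{e\ni i}\alpha_e$. Link $e$ is *active* if $\alpha_e>0$.

A *design* is a random vector $\alpha\ge0$ taking finitely many values. Each iteration of decentralized parallel stochastic gradient descent (D-PSGD) [2] mixes with an independent copy of $W=I-L(\alpha)$. As in [1], the diagonal of $W$ may be negative.

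### C. Cost Model

The expected cost per iteration is $C=c^a+B$. Here $c^a\ge0$ is the total computation cost, and the expected communication cost $B$ follows one of the models [1, (7)–(8)]:

1) *Unicast:* $B=\sum_ec_e\Pr[\alpha_e>0]$, where $c_e>0$ pays for both directions of link $e$.

2) *Broadcast:* $B=\sum_ic_i^b\Pr[d_i(\alpha)>0]$, where $c_i^b>0$. In this model we set $c_{(i,j)}:=c_i^b+c_j^b$.

Let $\kappa:=c_{\max}/c_{\min}$ be the ratio of the largest to the smallest $c_e$, and let $\Lambda:=\log(2\min\{m,\kappa\})$.

## III. Optimization Framework

### A. Convergence Bound

Let $\rho:=\|\mathbb E[W^\top W]-J\|$. The iteration bound of [1, Corollary III.2], based on [6], is

$$K(\rho)=\frac{K_2}{\epsilon_0}+\frac{K_1^2+K_1\sqrt{4K_2\epsilon_0+K_1^2}}{2\epsilon_0^2},\qquad K_2=\frac{8ml^2\sigma^2}{1-\rho}+\frac{24ml^2\zeta^2}{(1-\sqrt\rho)^2},\tag{1}$$

with $K_1=(8F_0+4l\sigma^2)/\sqrt m$ and $K(\rho)=\infty$ for $\rho\ge1$. The positive inputs $l,\sigma,\zeta,F_0,\epsilon_0$ are the smoothness, gradient noise, data heterogeneity, initial suboptimality, and target accuracy.

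We call $\gamma:=1-\rho$ the *gap* of a design. Expanding $W^\top W$ gives

$$\gamma=\min_{y\in\mathbb C^m,\ y\perp\mathbf 1,\ \|y\|=1}\mathbb E\,Q_\alpha(y),\qquad Q_\alpha(y):=2y^HL(\alpha)y-\|L(\alpha)y\|^2.\tag{2}$$

In particular, $\gamma>0$ implies $\mathbb E\,Q_\alpha(y)\ge0$ for every $y$.

**Lemma III.1.** If $1-\rho\ge\vartheta(1-\rho^*)>0$ with $\vartheta\in(0,1]$, then $K(\rho)\le(1-\sqrt{1-\vartheta})^{-2}K(\rho^*)$.

### B. Bilevel Parameter Optimization

The *lower-level problem* is to maximize $\gamma$ subject to $B\le b$, for a given budget $b>0$. The *overall problem* is to minimize the total cost $\Phi:=C\cdot K(\rho)$. As in [1], total cost always refers to the iteration bound (1).

## IV. Communication-efficient Design for D-PSGD

### A. Relaxation of the Lower-level Optimization

A deterministic weight vector $w$ has gap $\gamma(w)=1-\|I-L(w)-J\|^2$. This function is concave, and $\gamma(0)=0$. We will solve the SDP

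$$\min\ \|I-L(w)-J\|\quad\text{s.t.}\quad w\ge0,\ \ c^\top w\le b.\tag{3}$$

Problem (3) charges a link for its weight, whereas a design pays only for activating it. A design could thus gain by using large weights rarely. The next two lemmas limit this gain.

**Lemma IV.1.** If a design has gap $\gamma^*>0$, then its mean $\bar\alpha$ satisfies

$$\gamma(\bar\alpha)\ge\gamma^*,\qquad\|\bar\alpha\|_1\le\mathbb E\|\alpha\|_0,\qquad d_i(\bar\alpha)\le2\Pr[d_i(\alpha)>0]\quad\forall i.$$

**Lemma IV.2.** If a design has gap $\gamma^*>0$ and unicast cost $B^*$, then some $w\ge0$ satisfies $c^\top w\le7\Lambda B^*$ and $\gamma(w)\ge\gamma^*/128$.

### B. Design of Candidate Matrices and Sampling Probabilities

**Algorithm 1** (input: budget $b$).

1. Solve (3) for $w$. Set $s:=b/(c^\top w)\ge1$ and $\theta:=s/(1+s)$.
2. Activate the links pairwise independently, with probabilities $x_e:=\min\{1,sw_e\}$.
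3. Give each active link $e$ the weight $\theta w_e/x_e$.

**Lemma IV.3.** This design has $B\le b$ in both cost models, and $\gamma\ge\theta^2\gamma(w)$. It can be computed deterministically in polynomial time, as a list of $O(|E|^2)$ Laplacian matrices with their probabilities.

**Theorem IV.4.** Consider any design with gap $\gamma^*>0$, communication cost $B^*$, and $k^*$ active links in expectation. For every $b\ge B^*$, Algorithm 1 achieves $\gamma\ge\vartheta\gamma^*$, where

- (a) $\vartheta=(1+\min\{1,m/k^*\})^{-2}\ge1/4$ for identical unicast costs;
- (b) $\vartheta=1/8$ for arbitrary broadcast costs;
- (c) $\vartheta=\frac1{512}\min\{1,b/(7\Lambda B^*)\}$ for arbitrary unicast costs.

The lower-level problem thus has approximation ratios $4$, $8$, and $O(\Lambda)$, respectively.

*Remark:* Like [1], we treat SDPs as exactly solvable. Scaling $w=\mathbf 1/m$ shows that the optimal $\gamma(w)$ is at least $m^{-3}\min\{1,b/\sum_ec_e\}$. Polynomially many bits of precision therefore make the relative error arbitrarily small.

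### C. Overall Solution

*1) Algorithm:* It remains to search over the budget.

**Algorithm 2** (input: accuracy $\eta\in(0,1]$).

1. Run Algorithm 1 with $b_0:=7\Lambda\sum_ec_e$, and let $\Phi_0$ be the resulting total cost.
2. Run it with each budget $b_0(1+\eta)^{-t}$, $t=1,2,\ldots$, that is at least $b_{\min}:=l^2\zeta^2c_{\min}^2/(2\epsilon_0\Phi_0)$.
3. Return the design with the least total cost.

*2) Analysis:* Our main guarantee is the following.

**Theorem IV.5.** Algorithm 2 is deterministic and runs in time polynomial in the input size and $1/\eta$. Compare its total cost $\Phi$ with that of any design having parameters $\rho^*<1$, $C^*$, $k^*$, and $\Phi^*$. In cases (a) and (b) of Theorem IV.4,

$$\Phi\le(1+\eta)\,K\big(1-\vartheta(1-\rho^*)\big)\,C^*.\tag{4}$$

Moreover,

$$\frac{\Phi}{(1+\eta)\Phi^*}\le\begin{cases}\min\{56,\ 1+O(\sqrt{m/k^*})\}&\text{for identical unicast costs,}\\ 240&\text{for broadcast costs,}\\ O(\log(2\min\{m,\kappa\}))&\text{for arbitrary unicast costs.}\end{cases}$$

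*3) Comparison with the earlier bound:* Theorem IV.5 of [1] concerns case (a). It assumes $\lfloor k^*\rfloor\ge c_rm\log m$ for a constant $c_r$. It also assumes that the optimal budget is among those tried, which would remove the factor $1+\eta$ from (4). Its bound is $K((1+\epsilon)^2\rho^*)C^*$, where $\epsilon\ge\delta_L^{-1}\sqrt{c_rm\log m/k^*}$ and $\delta_L$ is defined by [1, (27)] from the best unbudgeted Laplacian $L$.

We have $\lambda_m(L)\ge1$, since otherwise scaling $L$ up would improve it. Hence $\delta_L\le\lambda_m(L)-1\le\sqrt{\rho^*}$ by Lemma IV.1. The arguments of the increasing function $K$ in the two bounds are therefore

$$\text{at least }\Big(\sqrt{\rho^*}+\sqrt{c_rm\log m/k^*}\Big)^2\text{ in [1]},\qquad\text{at most }\rho^*+2(1-\rho^*)\frac m{k^*}\text{ in (4)}.$$

The second is strictly smaller once $c_r\log m>2$. Also, the earlier bound is finite only if $k^*>c_rm\log m/(1-\sqrt{\rho^*})^2$, while (4) is always finite.

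## V. Hardness of Approximation

This section concerns unicast costs.

### A. Heterogeneous Costs

A *label cover* instance has left and right variables, an alphabet $\Sigma$, and $n$ constraints. Constraint $k$ consists of a left variable $u_k$, a right variable $v_k$, and a map $\pi_k:\Sigma\to\Sigma$. It is satisfied if $\pi_k$ sends the label of $u_k$ to the label of $v_k$. The *value* is the largest fraction of constraints that one labeling satisfies.

**Lemma V.1.** From a label cover instance and an integer $h>72$, one can construct, in time polynomial in $m$, a network with $m=\Theta(h4^hn|\Sigma|)$ nodes and $\kappa\le4^h|\Sigma|$ that has the following properties, where $\gamma_0:=4^{-h}/|\Sigma|$.

- (i) If the value is 1, some design has $B\le m$ and $\gamma\gtrsim h\gamma_0$.
- (ii) If the value is at most $h^{-2}$, every design has $\gamma\lesssim\gamma_0B/m$.

The network has links of $h$ different lengths. Think of an active link as a spring. A design can profit from weights of order $h$ only if the spring forces nearly cancel, and a sparse equilibrium encodes a good labeling.

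*Remark:* By (10) in the proof, the bound in (ii) holds for every instance if all weights are at most 1. Taking $n=|\Sigma|=1$ shows, with no complexity assumption, that requiring $W$ to have nonnegative entries can reduce the optimal gap by a factor $\Omega(\log m)$.

### B. Homogeneous Costs

**Lemma V.2.** There is an absolute constant $\delta\in(0,1)$ such that the following holds for each fixed $\varepsilon>0$. Given a network with unit link costs and numbers $k_0$ and $\gamma_0\gtrsim1/m$, it is NP-hard to distinguish these cases.

- (i) Some design has $B\le(1+\varepsilon)k_0$ and $\gamma\ge(1-\varepsilon)\gamma_0$.
- (ii) Every design has $\gamma\le\gamma_0B/k_0$, and those with $B\ge(1-\delta)k_0$ have $\gamma\le(1-\delta)\gamma_0B/k_0$.

### C. Optimality of the Ratio

**Theorem V.3.** There is an absolute constant $\beta>0$ such that both the lower-level problem and the overall problem are NP-hard to approximate

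- (a) within $1+\beta\log(2\kappa)$ on networks of cost ratio at most $\kappa$, for every fixed $\kappa\ge1$;
- (b) within $\beta\log m$ on general networks.

## VI. Conclusion

One SDP per budget, followed by pairwise independent sampling, attains the best possible order of approximation for LMS under unicast costs, unless P = NP. The constants have not been optimized. We have not determined the exact ratio for identical costs, or whether broadcast costs admit an approximation scheme.

## Appendix

### Proof of Lemma III.1

The function $u\mapsto\sqrt{1-\vartheta+\vartheta u^2}$ is convex, so on $[0,1]$ it is at most $(1-u)\sqrt{1-\vartheta}+u$. Taking $u=\sqrt{\rho^*}$ gives
$$1-\sqrt\rho\ge(1-\sqrt{1-\vartheta})(1-\sqrt{\rho^*}).$$
Also $\vartheta\ge(1-\sqrt{1-\vartheta})^2$. Thus both terms of $K_2$, and hence $K$, grow by at most the stated factor. □

### Proof of Lemma IV.1

The first claim follows from (2), because $Q_\alpha(y)$ is concave in $\alpha$.

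Taking $y$ to be the $i$-th unit vector gives
$$\mathbb E\,d_i^2+\sum_{e\ni i}\mathbb E\,\alpha_e^2\le2\,\mathbb E\,d_i.$$
Use $d_i^2\ge\sum_{e\ni i}\alpha_e^2$ and sum over $i$ to get $\sum_e\mathbb E\,\alpha_e^2\le\|\bar\alpha\|_1$. The second claim now follows from $2\alpha_e\le\alpha_e^2+\mathbb 1(\alpha_e>0)$.

The third follows from $(\mathbb E\,d_i)^2\le\Pr[d_i>0]\,\mathbb E\,d_i^2\le2\Pr[d_i>0]\,\mathbb E\,d_i$. □

### Proof of Lemma IV.2

Let $P:=\{w\ge0:c^\top w\le7\Lambda B^*,\ d_i(w)\le1/2\ \forall i\}$. On $P$ we have $\lambda_m(L(w))\le1$, and so $\gamma(w)\ge\lambda_2(L(w))$. Moreover,
$$\lambda_2(L(w))=\min\{\operatorname{tr}(L(w)X):X\succeq0,\ X\mathbf 1=0,\ \operatorname{tr}X=1\}.$$
By the minimax theorem, it suffices to fix $y_1,\ldots,y_m\in\mathbb R^m$ with $\sum_iy_i=0$ and $\sum_i\|y_i\|^2=1$, and to find $w\in P$ with $\sum_{(i,j)\in E}w_{ij}\|y_i-y_j\|^2\ge\gamma^*/128$.

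*Step 1: Removing very short distances.* In each coordinate, sort the values and keep the smallest fixed. Shrink to zero every difference between consecutive values that is below $1/(2m^2)$, keeping the other differences. No distance increases. Each of the $m^2$ entries moves by at most $1/(2m)$, so after recentering the configuration has Frobenius norm at least $1/2$.

Let $y_i'$ be the new points and $D_{ij}:=\|y_i'-y_j'\|^2$. Each $D_e$ is zero or lies in $[1/(4m^4),2]$. Applying (2) to each coordinate gives
$$S:=\sum_e\bar\alpha_eD_e\ge\gamma^*/8.$$
It remains to show that $M:=\max_{w\in P}\sum_ew_eD_e\ge S/16$.

*Step 2: One length scale.* Fix $r>0$. The Gaussian kernel is positive semi-definite, so there are unit vectors $z_i$ with $\langle z_i,z_j\rangle=e^{-D_{ij}/r}$. Put
$$q_{ij}:=1-e^{-D_{ij}/r}=\langle z_i,z_i-z_j\rangle=\tfrac12\|z_i-z_j\|^2.$$
Then
$$2\sum_e\mathbb E[\alpha_e^2]q_e^2\le\mathbb E\sum_i\Big\|\sum_j\alpha_{ij}(z_i-z_j)\Big\|^2\le4\sum_e\bar\alpha_eq_e\le\frac{4S}r.$$
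The first inequality projects the $i$-th inner sum onto $z_i$ and uses $\alpha_{ij}q_{ij}\ge0$. The second is $\mathbb E\,Q_\alpha\ge0$, summed over the coordinates of the $z_i$. If $r\le D_e\le2r$, then $q_e^2\ge1/3\ge D_e/(6r)$. Hence
$$\sum_{e:\ r\le D_e\le2r}\mathbb E[\alpha_e^2]D_e\le12S.\tag{5}$$

*Step 3: Duality.* Linear programming duality gives $\nu,a_1,\ldots,a_m\ge0$ such that
$$M=7\Lambda B^*\nu+\tfrac12\sum_ia_i,\qquad D_e\le\nu c_e+a_i+a_j\quad\forall e=(i,j).$$
By Lemma IV.1, the links with $D_e\le2(a_i+a_j)$ contribute at most $4\sum_ia_i$ to $S$. By the same lemma, those with $D_e\le\nu c_{\min}$ contribute at most $\nu B^*$.

Every remaining link has $\nu c_{\min}<D_e\le2\nu c_e$. These values of $D_e$ lie within a factor $\min\{2\kappa,8m^4\}$ of each other, so at most $4\Lambda$ intervals $[r,2r]$ cover them. By (5) and
$$\alpha_e\le\frac{\alpha_e^2}{96\Lambda}+24\Lambda\,\mathbb 1(\alpha_e>0),$$
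the remaining links contribute at most $S/2+48\Lambda\nu B^*$. Altogether, $S/2\le4\sum_ia_i+49\Lambda\nu B^*\le8M$. □

### Proof of Lemma IV.3

In both models $B\le\sum_ec_ex_e\le b$, using a union bound for broadcast. We have $\mathbb E\,\alpha_e=\theta w_e$ and $\operatorname{Var}\alpha_e\le\theta^2w_e/s$. Pairwise independence and $L_e^2=2L_e$ give
$$\mathbb E[2L(\alpha)-L(\alpha)^2]\succeq\Big(2\theta-\frac{2\theta^2}s\Big)L(w)-\theta^2L(w)^2=\theta^2\big(2L(w)-L(w)^2\big).$$
This proves the bound on the gap.

To list the design, follow [12] and add one independent activation indicator at a time, which at most doubles the support. After each addition, use Gaussian elimination to pass to a basic nonnegative solution of the $O(|E|^2)$ linear equations fixing the total mass and the first and second moments. Such a solution has $O(|E|^2)$ support points and polynomial bit size. □

### Proof of Theorem IV.4

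Since $s\ge1$, we always have $\theta^2\ge1/4$.

In case (a), Lemma IV.1 makes $\bar\alpha$ feasible for (3), so $\gamma(w)\ge\gamma^*>0$. Then $\lambda_m(L(w))<2$, and taking the trace gives $\|w\|_1\le m$. Thus $s\ge\max\{1,k^*/m\}$.

In case (b), $c^\top\bar\alpha=\sum_ic_i^bd_i(\bar\alpha)\le2B^*$. So $\bar\alpha/2$ is feasible, and its gap is at least $\gamma^*/2$ by concavity.

In case (c), scale the vector of Lemma IV.2 by $\min\{1,b/(7\Lambda B^*)\}$ and use concavity. Lemma IV.3 completes each case. □

### Proof of Theorem IV.5

The first run has gap at least $m^{-3}/4$. Hence $\log(b_0/b_{\min})$ is polynomially bounded, which gives the running time.

By (2) and Lemma IV.1, $\gamma^*\le4\|\bar\alpha\|_1\le8B^*/c_{\min}$. Therefore
$$\Phi^*\ge\frac{24ml^2\zeta^2B^*}{\epsilon_0(\gamma^*)^2}\ge\frac{l^2\zeta^2c_{\min}^2}{2\epsilon_0B^*}.$$
If $B^*<b_{\min}$, then $\Phi\le\Phi_0\le\Phi^*$ and all claims hold.

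Otherwise, since $B^*\le\sum_ec_e$, the algorithm tries a budget in $[B^*,(1+\eta)B^*]$. Theorem IV.4 gives (4), and Lemma III.1 gives the first two ratios. It also tries a budget in $[7\Lambda B^*,7(1+\eta)\Lambda B^*]$. That run has $\gamma\ge\gamma^*/512$ and $C\le7(1+\eta)\Lambda C^*$, so Lemma III.1 gives the third ratio. □

### Preliminaries for Lemmas V.1 and V.2

In both constructions, node $i$ has a *position* $z(i)$ in a discrete torus. Each position holds the same number of nodes, which are joined into a clique by *local links* of cost 1. Write $y=y'+y''$, where $y'$ is obtained by averaging $y$ within each position.

*Local mixing* activates a uniformly random maximum matching of every clique, with weights $1/2$. It costs at most $m/2$. Its Laplacian is a projection, and each pair in a clique of size $q$ is matched with probability at least $1/q$. Hence local mixing satisfies
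$$\mathbb E\,Q(y)\ge\tfrac12\|y''\|^2.\tag{6}$$

Each nonlocal link $(i,i')$ will have displacement $z(i')-z(i)=s\,g_{ii'}$. Here $g_{ii'}=-g_{i'i}$ is nonzero with entries in $\{0,\pm1\}$, and $s$ is the same for all nonlocal links at $i$. Summing over nonlocal links only, define
$$f_i:=\sum_{i'}\alpha_{ii'}g_{ii'},\qquad d_i:=\sum_{i'}\alpha_{ii'},\qquad d_{i,t}:=\sum_{i'}\alpha_{ii'}|g_{ii',t}|.$$
We call $f_i$ the *force* at $i$. For a character $y_i=e^{\mathrm i\xi z_t(i)}$, local links do not affect $Q_\alpha(y)$, and
$$|(L(\alpha)y)_i|^2=(1-\cos s\xi)^2d_{i,t}^2+(\sin s\xi)^2f_{i,t}^2.\tag{7}$$

### Proof of Lemma V.1

*Step 1: A linear system.* For an absolute constant $D$, one can construct $D$-regular multigraphs of edge expansion at least 1 on any number of vertices in polynomial time (see [15], repeating edges if needed). Split the adjacency matrix into permutations $\tau_1,\ldots,\tau_D$. For a real function $x$ with mean $\bar x$, integrating the expansion inequality over level sets on each side of a median gives
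$$\sum_k|x(k)-\bar x|\le2\sum_k|x(k)-\operatorname{med}x|\le\sum_{t=1}^D\sum_k|x(k)-x(\tau_tk)|.\tag{8}$$

Partition the constraints $[n]$ in three ways: by left variable, by right variable, and into a single class. An expander on each class yields $D$ permutations of $[n]$ per partition. Let $A:=[n]\times\Sigma$ and fix $a_0\in\Sigma$. For each of these $R:=3D$ permutations $\tau$, define maps $A\to A$ by
$$\phi(k,a):=(k,a'),\qquad\psi(k,a):=(\tau k,a'),$$
where $a'$ is $a$, $\pi_k(a)$, or $a_0$ for the three partitions, respectively. Number the pairs $(\phi_r,\psi_r)$ so that $\phi_R(k,a)=(k,a_0)$. Maps act on vectors by summing over preimages, which does not increase $\ell_1$ distances.

If a labeling satisfies all constraints, let $A^\star:=\{(k,\text{label of }u_k):k\in[n]\}$. For each $r$, the maps $\phi_r$ and $\psi_r$ are injective on $A^\star$ and send it to the same set.

If the value is at most $h^{-2}$, we claim that every $x\in\mathbb R^A_{\ge0}$ satisfies
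$$\|x\|_1\le8\sum_r\|\phi_rx-\psi_rx\|_1+\sqrt{\|x\|_0/h}\;\|\phi_Rx\|.\tag{9}$$
Since $\|x\|_1\le\sqrt n\|\phi_Rx\|$, a counterexample has $\|x\|_0\le hn$. Normalize it so that $\|x\|_1=n$, and let $x_k:=x(k,\cdot)$. Let $X_u$ be the average of $x_k$ over the constraints with $u_k=u$. Let $Y_v$ be the average of $\pi_kx_k$ over those with $v_k=v$. By (8),
$$\sum_k\Big(\|x_k-X_{u_k}\|_1+\|\pi_kx_k-Y_{v_k}\|_1+\big|\|x_k\|_1-1\big|\Big)<\frac n8.$$
By Markov's inequality, at least $n/2$ constraints have a summand at most $1/2$ and $\|x_k\|_0\le4h$. For such a $k$, both $X_{u_k}$ and $Y_{v_k}$ have mass at most $3/2$. Also, the entrywise minimum of $\pi_kX_{u_k}$ and $Y_{v_k}$ has mass at least $1/2$ on the support of $\pi_kx_k$, which has at most $4h$ elements.

Draw labels independently in proportion to $X_u$ and $Y_v$, and arbitrarily where these vanish. By Cauchy–Schwarz, each such constraint is satisfied with probability at least $\frac49\cdot\frac{1/4}{4h}=\frac1{36h}$. The value is then at least $1/(72h)>h^{-2}$, a contradiction. This proves (9).

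*Step 2: The network.* Let $N:=2^{h+1}$, $g_1:=(1,0)$, $g_2:=(0,1)$, and $g_3:=(-1,-1)$. For each *scale* $j=0,\ldots,h-1$, put $s=2^j$ and build a separate cubic graph. We call its vertices *sites* and its edges *bars*.

- The sites are $(\pm,p,z)$, with $p\in\mathbb Z_{2R}$ and $z\in\mathbb Z_N^2$.
- For each *direction* $q\in\{1,2,3\}$, the bar $(q,p,z)$ joins $(+,p,z-sg_q)$ to $(-,p+\mathbb 1(q=3),z+sg_q)$.
- The bars $(1,2r,z)$ have *type* $r$ and carry the maps $(\phi_r,\psi_r)$. All other bars are *plain* and carry two identity maps.

Every site and every bar holds a copy of $A$ as network nodes, placed at the position given by its last coordinate. For a bar with maps $(\phi,\psi)$ and each $a\in A$, link node $a$ of its $+$ end to its own node $\phi(a)$. Likewise link node $a$ of its $-$ end to its own node $\psi(a)$. These links cost $4^j|\Sigma|$. With the local links added, the network is connected and has $m=10Rhn|\Sigma|N^2$ nodes.

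The ends of a typed bar are also joined by five plain bars, of directions $3,2,1,3,2$ starting from the $+$ end. From a $+$ site, following directions $3,2$ increases $p$ by one. Thus, from any site and for any $r$, both ends of some type-$r$ bar can be reached through at most $4R+6$ plain bars.

*Step 3: Forces in case (ii).* Fix any weights $\alpha\ge0$, and let $\alpha^j$ be their restriction to scale $j$. The links between a bar and one of its ends give a weight vector in $\mathbb R^A_{\ge0}$. For a site or bar $o$, let $\Delta(o):=\sum_{i\in o}\|f_i\|_1$.

A site node with weights $a_1,a_2,a_3$ has force $\pm(a_1-a_3,a_2-a_3)$. So the three vectors at a site $o$ differ pairwise by at most $\Delta(o)$ in $\ell_1$. The two vectors $x^\pm$ at a bar $o$ pull in opposite directions, so $\|\phi x^+-\psi x^-\|_1\le\Delta(o)$. Hence, along a path of plain bars, the vector changes by at most the sum of $\Delta$ over the path's sites and bars.

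For a type-$R$ bar $o$, let $x_o$ be its vector $x^+$. Let $T(o)$ be the sum of $\Delta$ over all sites and bars within distance $4R+8$ of $o$. The paths from Step 2 give $\|\phi_rx_o-\psi_rx_o\|_1\le3T(o)$ for every $r$. So (9) yields
$$\|x_o\|_1\le24R\,T(o)+\sqrt{\|x_o\|_0/h}\,\Big(\sum_{i\in o}d_i^2\Big)^{1/2}.$$
Every other weight vector is within $T(o)$ of $x_o$ for some such $o$ at bounded distance. Balls of bounded radius in a cubic graph have bounded size. Summing over all vectors and applying Cauchy–Schwarz therefore gives
$$\|\alpha^j\|_1\lesssim\sum_i\|f_i\|_1+\sqrt{\|\alpha^j\|_0/h}\,\Big(\sum_id_i^2\Big)^{1/2},$$
where $i$ ranges over scale $j$. At most $2\|\alpha^j\|_0$ forces are nonzero, so
$$\|\alpha^j\|_1\lesssim\sqrt{\|\alpha^j\|_0Z_j},\qquad Z_j:=\sum_i\big(\|f_i\|^2+d_i^2/h\big).$$

*Step 4: Proof of (ii).* Use the test vectors $y^{\ell,t}_i:=\exp(2\pi\mathrm i\,z_t(i)/2^\ell)$ for $t=1,2$ and $\ell=1,\ldots,h+1$. Each is orthogonal to $\mathbf 1$ and has squared norm $m$. Give them the weights $\mu_\ell:=4^\ell/h$ for $\ell\le h$ and $\mu_{h+1}:=N^2$, so that $\sum_\ell\mu_\ell4^{-\ell}=2$.

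Different scales have disjoint nodes, so their contributions to $Q_\alpha$ add. Scale $j$ contributes at most $4\pi^24^{j-\ell}\|\alpha^j\|_1$ to $y^HL(\alpha)y$. In the subtracted term (7), keep only two frequencies.

- For $\ell=j+1$ we have $s\xi=\pi$. Since $d_{i,1}+d_{i,2}\ge d_i$, the weighted contribution of node $i$ is at least $8\cdot4^jd_i^2/h$.
- For $\ell=h+1$ we have $s\xi\le\pi/2$, so $\sin s\xi\ge4\cdot2^j/N$. The weighted contribution is at least $16\cdot4^j\|f_i\|^2$.

Consequently,
$$\sum_{\ell,t}\mu_\ell Q_\alpha(y^{\ell,t})\le\sum_j4^j\big(32\pi^2\|\alpha^j\|_1-8Z_j\big).\tag{10}$$
By Step 3 and the AM–GM inequality, the right side is at most a constant times $\sum_j4^j\|\alpha^j\|_0$. Taking expectations and using (2) gives $\gamma mN^2\lesssim B/|\Sigma|$, which is (ii).

*Step 5: The design for (i).* Let $L_j$ be the unweighted Laplacian of the scale-$j$ links whose site node lies in $A^\star$. At each position, this subgraph has $4Rn$ site nodes with one link in each direction. For each direction, it also has $2Rn$ bar nodes with two opposite links. It has $12RnN^2$ links in all, and $\|L_j\|\le6$.

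Use local mixing with probability $1/3$. Use $w_jL_j$ with probability $p_j:=4^{-j}/2$, where $w_j:=(j+1)/200$. Otherwise activate nothing. Then $B\le m/6+6Rhn|\Sigma|N^2\le m$.

For any $L\succeq0$, the inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ gives
$$2y^HLy-\|Ly\|^2\ge y'^HLy'-2\|Ly'\|^2-2(\|L\|+\|L\|^2)\|y''\|^2.$$
We have $\sum_jp_j(12w_j+72w_j^2)\le1/12$. Together with (6), this gives
$$\mathbb E\,Q(y)\ge\tfrac1{12}\|y''\|^2+\Psi(y'),\qquad\Psi(y'):=\sum_jp_j\big(w_jy'^HL_jy'-2w_j^2\|L_jy'\|^2\big).\tag{11}$$
The form $\Psi$ is translation invariant, so the characters of $\mathbb Z_N^2$ diagonalize it. It remains to bound it on a nontrivial character $\chi$.

*Step 6: Proof of (i).* At scale $j$, put $\omega_q:=\chi(2^jg_q)$ and $\lambda_{j,q}:=|1-\omega_q|^2$. Since $\omega_1\omega_2\omega_3=1$,
$$\sum_q(1-\omega_q)=(1-\omega_1)(1-\omega_2)+|1-\omega_3|^2.$$
So $|(L_j\chi)_i|^2\le2\sum_q\lambda_{j,q}^2$ at an active site node. At an active bar node of direction $q$, this quantity equals $\lambda_{j,q}^2$. Therefore
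$$\chi^HL_j\chi=4RnN^2\sum_q\lambda_{j,q},\qquad\|L_j\chi\|^2\le10RnN^2\sum_q\lambda_{j,q}^2.$$

Let $u_{j,q}:=4^{-j}\lambda_{j,q}$. The doubling identity $\lambda_{j+1,q}=4\lambda_{j,q}-\lambda_{j,q}^2$ and summation by parts give
$$\sum_{j<h}(j+1)^24^{-j}\lambda_{j,q}^2=4\sum_{j<h}(j+1)^2(u_{j,q}-u_{j+1,q})\le8\sum_{j<h}(j+1)u_{j,q}.$$
It follows that
$$\Psi(\chi)\ge2RnN^2\Big(\frac1{200}-\frac{40}{200^2}\Big)\sum_q\sum_{j<h}(j+1)u_{j,q}.$$

For some $q$, we have $\chi(g_q)=e^{\pm\mathrm i\xi}$ with $2\pi/N\le\xi\le\pi$. Whenever $2^j\xi\le\pi$, we have $u_{j,q}\ge4\xi^2/\pi^2$. If $\xi\ge h/N$, the term $j=0$ alone is $\gtrsim h^2/N^2$. Otherwise $u_{j,q}\ge16/N^2$ for all $j\le h/2$, and these terms sum to $\gtrsim h^2/N^2$.

In both cases $\Psi(\chi)/\|\chi\|^2\gtrsim nh^2/m\gtrsim h\gamma_0$. Since $h\gamma_0\le1$, (11) proves (i). □

### Proof of Lemma V.2

*Step 1: The source problem.* For some constant $\delta_0>0$, it is NP-hard to tell whether an $n$-vertex cubic graph has independence number at least a given integer $a_0$ or at most $(1-\delta_0)a_0$ [16]. We may assume $n/4\le a_0\le n$.

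Subdivide each edge with four new vertices, which adds $3n$ to the independence number. Let $H$ be three disjoint copies of the result, and put $a:=3(a_0+3n)$. The independence number of $H$ is then at least $a$ or at most $(1-\delta_1)a$, where $\delta_1:=\delta_0/13$.

*Step 2: The network.* Properly color the original edges with $\{0,1,2,3\}$, using Vizing's theorem. Assign to each vertex $v$ of $H$ an axis-parallel row of four points in $\{0,1,2,3\}^3$, whose direction is a unit vector $e_v$.

In the first copy, the original vertices get the row $\{(\cdot,0,0)\}$. For an edge of color $t$, consider the square $(t,0,0),(t,1,0),(t,1,1),(t,0,1)$. Its four sides, in order, determine the rows of the four subdividing vertices. Assign the corners in order to the five edges of the subdivided path, starting and ending at $(t,0,0)$. In the other two copies, permute the axes cyclically. Adjacent vertices now have perpendicular rows that meet at the point assigned to their edge. The edges at any vertex have distinct points.

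Let $4\mid N$. For each $v$, each point $q$ of its row, and each $z\in\mathbb Z_N^3$, create a node $(v,q,z)$ at position $z+q$. Identify $(u,q,z)$ with $(v,q,z)$ when $q$ is assigned to the edge $uv$. Link $(v,q,z)$ to $(v,q+e_v,z)$, or to $(v,q-3e_v,z+4e_v)$ if $q$ is last in its row. These four nodes and their four forward links form the *segment* $(v,z)$. Finally, add the local links. Put
$$k_0:=4aN^3=\Theta(m),\qquad\lambda:=2-2\cos(2\pi/N),\qquad\gamma_0:=\frac{\lambda k_0}{3m}.$$
We may assume $\varepsilon<1/4$, and we choose $N$ to be a constant with $\lambda\le\varepsilon^2/4$. Note that $\gamma_0\gtrsim N^{-2}\ge1/m$.

*Step 3: Proof of (i).* Take an independent set of size $a$ that is the same in all three copies. Its segments form disjoint cycles of length $N$, covering $k_0/3$ nodes in each direction. With probability $1-\varepsilon$, activate these cycles with weight $(1-\varepsilon)/2$. Otherwise use local mixing. Then $B\le(1+O(\varepsilon))k_0$.

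Let $\Pi$ be the orthogonal projection onto the range of the cycles' unweighted Laplacian. The nonzero eigenvalues $\mu$ of this Laplacian lie in $[\lambda,4]$. On that interval, the concave function $(1-\varepsilon)\mu-(1-\varepsilon)^2\mu^2/4$ is at least $(1-2\varepsilon)\lambda$. So the cycles give $Q(y)\ge(1-2\varepsilon)\lambda\|\Pi y\|^2$.

A nontrivial character has mean zero on all cycles of some direction. By translation invariance, $\|\Pi y'\|^2\ge\frac{k_0}{3m}\|y'\|^2$ for $y\perp\mathbf 1$. Using (6) and $\|\Pi y\|^2\ge(1-\varepsilon)\|\Pi y'\|^2-\varepsilon^{-1}\|y''\|^2$, we obtain
$$\mathbb E\,Q(y)\ge(1-4\varepsilon)\gamma_0\|y'\|^2+\Big(\frac\varepsilon2-\frac\lambda\varepsilon\Big)\|y''\|^2\ge(1-4\varepsilon)\gamma_0\|y\|^2.$$
Rescaling $\varepsilon$ gives (i).

*Step 4: Proof of (ii).* Take a design with $\gamma>0$. Let $\alpha$ denote its nonlocal weights, and put $\Gamma:=k_0\gamma/\gamma_0=3m\gamma/\lambda$. Apply (2) and (7) to the three vectors $e^{2\pi\mathrm iz_t/N}$, using $d_{i,t}\ge|f_{i,t}|$, and then to $(-1)^{z_1+z_2+z_3}$. This gives
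$$\Gamma\le\mathbb E\big[2\|\alpha\|_1-\|f\|^2\big],\qquad0\le\mathbb E\big[2\|\alpha\|_1-\|d\|^2\big].\tag{12}$$

Let $X$ be the sum of $\alpha_e\alpha_{e'}$ over unordered pairs of perpendicular links sharing a node. Let $Y:=\sum_{e:\alpha_e>0}(2\alpha_e-1)^2$. A node has at most one link in each of the six directions, so $\|f\|^2+\|d\|^2=4\|\alpha\|^2+2X$. Adding the inequalities in (12) yields
$$\Gamma\le\mathbb E\big[\|\alpha\|_0-Y-2X\big]\le B,$$
which is the first claim.

Suppose now that $\Gamma>(1-\delta)B$. Then $\mathbb E\|\alpha\|_0\ge(1-\delta)B$ and $\mathbb E[X+Y]\le\delta B$. Cauchy–Schwarz gives $2\mathbb E\|\alpha\|_1\le(1+\sqrt\delta)B$, so (12) gives $\mathbb E\|f\|^2\le2\sqrt\delta B$.

Call a node *bad* if it has exactly one active nonlocal link, or has two perpendicular ones. A bad node either touches an active link of weight below $1/4$, which adds at least $1/4$ to $Y$, or itself adds at least $1/16$ to $X+\|f\|^2$. The expected number of bad nodes is therefore $O(\sqrt\delta)B$.

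A segment with no bad node has all or none of its links active. For fixed $z$, the active segments with no bad node form an independent set of $H$. Each node lies in at most two segments. Hence
$$(1-\delta)B\le\mathbb E\|\alpha\|_0\le(1-\delta_1)k_0+O(\sqrt\delta)B.$$
For a small enough $\delta$, independent of $N$, this forces $B<(1-\delta)k_0$. □

### Proof of Theorem V.3

For the overall problem, set $l=\sigma=F_0=\epsilon_0=1$ and $\zeta=1/m$. By (1), $K\ge8m/\gamma$ for all $\gamma>0$. Also, $K=(1+O(1/m))\,8m/\gamma$ whenever $\gamma\gtrsim1/m$.

In Lemma V.1, take $b=c^a=m$. The optimal gaps in its two cases differ by a factor $\Omega(h)$. So do the optimal total costs, which are $O(m^2/(h\gamma_0))$ in case (i) and $\Omega(m^2/\gamma_0)$ in case (ii).

For (b), we use [18, Corollary 1.4], which builds on [19]. For label cover instances of size $n_0$ with $|\Sigma|\le n_0$, it is NP-hard to distinguish value 1 from value $O((\log n_0)^{-3})$. Constraint weights and partial maps, if present, can be removed by repeating constraints and sending forbidden labels to a different new label in each copy. This keeps the size polynomial and adds at most an inverse polynomial to the value. Taking $h=\lceil\log n_0\rceil$ gives $m=n_0^{O(1)}$ and $h\gtrsim\log m$, which proves (b).

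For (a) with large $\kappa$, take $h=\lfloor\frac13\log\kappa\rfloor$. By the PCP theorem and parallel repetition [15], [17], it is NP-hard to distinguish value 1 from value at most $h^{-2}$, with $|\Sigma|=h^{O(1)}\le2^h$. The resulting cost ratio is at most $8^h\le\kappa$. This proves (a) for all $\kappa$ above an absolute constant $\kappa_0$.

For $\kappa\le\kappa_0$, use Lemma V.2 with $b=(1+\varepsilon)k_0$ and $c^a=\delta k_0/2$. The optimal gap is at least $(1-\varepsilon)\gamma_0$ in case (i) and at most $(1-\delta)(1+\varepsilon)\gamma_0$ in case (ii). Measure total cost in units of $8mk_0/\gamma_0$. In case (i), the optimum is at most $(1+O(\varepsilon+1/m))(1+\delta/2)$. In case (ii), it is at least
$$\min\Big\{\frac1{1-\delta},\ 1+\frac{\delta}{2(1-\delta)}\Big\}\ge1+\frac\delta2+\frac{\delta^2}2.$$
For small $\varepsilon$ and large $m$, both objectives are thus hard to approximate within an absolute constant greater than 1. Decreasing $\beta$ completes the proof. □
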